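# Horizon-Free Regret in Multi-Objective Online Ride-Matching with Finite-Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform matches passengers with drivers for $T$ periods and wants the averages of $K$ bounded objectives to come close to a target. Scenarios are i.i.d. from an unknown distribution. Lyu, Cheung, Teo and Wang bound the excess squared distance of their adaptive matching (AM) policy by $\Delta^2(1+\log T)/T$, where $\Delta$ measures the range of the objectives. We show that the same policy has error $O(1/T)$ whenever the objectives can be traded against each other in only finitely many directions. In particular, if objective $k$ is recorded in multiples of $\delta_k$, the error is at most $\Delta^2(8B+30K)/T$, where $B=\sum_k\log(\Delta/\delta_k)$. This bound is uniform over distributions and targets and needs no non-degeneracy condition. When all objectives take values in $\{0,1/m,\dots,1\}$ with $m\ge\max\{K,16\}$, we prove that the minimax error is $\Theta(\Delta^2\min\{\log T,K\log m\}/T)$, and the AM policy attains it. Conversely, for every infinite set of permitted trade-off directions, no policy has a uniform $O(1/T)$ guarantee.

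*Key words:* Multi-objective Optimization; Ride-Matching; Online Algorithm; Bounded Regret

## 1. Introduction

Every few seconds, a ride-sourcing platform decides which drivers will serve which passengers. Each decision affects revenue, pick-up distance and service quality at once. Lyu et al. (2019) propose to fix a target for each objective and minimize the Euclidean norm of the shortfall. Their AM policy weights each objective by its current average shortfall and solves one weighted matching problem per period. Their Theorem 1 states that the expected squared shortfall exceeds the optimum by at most $\Delta^2(1+\log T)/T$.

The order $\log T/T$ is the known optimal rate for smooth objectives of this kind. Agrawal and Devanur (2015) and Neely (2017) attain it, and Neely (2020) proves a matching converse. That converse, however, uses a continuum of decisions along a curve. A platform records fares in cents, distances in meters and service scores in points. We ask whether the logarithm survives with such data.

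**Example 1.** One passenger can be served by either of two drivers. The first is 400 meters closer, and the second has 5 more service points. With weights $\lambda_1$ on distance and $\lambda_2$ on service, the decision depends only on the sign of $400\lambda_1-5\lambda_2$. If the optimal weights are far from a tie, one expects the AM policy to stop making mistakes early. But the distribution and the target can place the optimal weights arbitrarily close to this tie, and to many other ties at once. A uniform bound therefore cannot rely on the mistakes ending by any fixed time. ■

Our contributions are the following.

1. **A horizon-free bound for the AM policy.** If there are finitely many trade-off directions, $\log T$ can be replaced by a quantity that depends only on those directions and $K$ (Theorem 1). For data on a grid, this quantity has the order of the number of digits needed to record one objective vector (Corollary 1). It does not involve the scenario probabilities, the number of scenarios, the target or the distance to a tie.
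2. **A matching lower bound.** On the grid $\{0,1/m,\dots,1\}^K$ with $m\ge\max\{K,16\}$, the resulting dependence on $T$, $K$ and $m$ is optimal up to a universal constant (Theorem 2).
3. **An exact criterion.** A set of permitted trade-off directions admits a uniform $O(1/T)$ guarantee if and only if it is finite (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Literature Review

Three lines of work bear on these results.

**Online Optimization of Average Performance.** For attainable targets, squared distance of order $1/T$ goes back to the approachability argument of Blackwell (1956). The difficulty lies with unattainable targets, such as a typical utopia point. The closest results there are the $O(\log T/T)$ bounds of Agrawal and Devanur (2015), Neely (2017) and Lyu et al. (2019). The journal version of the last paper (Lyu et al. 2024) treats $\ell_p$ distances. Yang et al. (2026) obtain error $\tilde O(1/T)$ for a greedy policy under generalized-mean welfare. Our Lemma 1 is the recursion of Lyu et al. with one negative term retained. Our lower bounds follow the idea of Neely (2020), who builds on Hazan and Kale (2014), that good decisions require estimating a Bernoulli parameter.

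**Bounded Regret with Finitely Many Types.** Bounded cumulative regret is known for several allocation problems with finitely many request types. Arlotto and Gurvich (2019), Vera and Banerjee (2021) and Balseiro and Xia (2022) use knowledge of the distribution. Gupta (2024) assumes general position. Li and Zhang (2026) give a first-order learning algorithm for linear rewards and hard capacities, with constant regret against the hindsight optimum and without non-degeneracy. Huang and Neely (2011) exploit locally polyhedral dual functions in queue-based control, with constants that depend on the sharpness of the dual. We know of no earlier bound for the present problem that is free of both the horizon and the distribution when the target may be unattainable.

**Separation of Scales in Linear Programming.** Tardos (1986) and Vavasis and Ye (1996) bound the complexity of a linear program in terms of its constraint matrix alone. In the latter work, the central path consists of a few curved pieces joined by nearly straight ones. Our proof uses the same principle for a stochastic process. Regret can grow substantially only in $K$ time intervals, and a determinant controls their total logarithmic length.

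## 3. Problem Description and Formulation

We use the model of Lyu et al. (2019) with $K\ge2$ objectives. Norms are Euclidean and logarithms are natural. We write $v=v^+-v^-$ for the componentwise positive and negative parts of a vector.

The scenarios $\omega_1,\omega_2,\dots$ are i.i.d. with unknown law $\Psi$. Scenario $\omega$ has a finite nonempty set $\mathcal X(\omega)$ of feasible matchings. Matching $x$ yields the *outcome*
$$h(x,\omega)\in\prod_{k=1}^K[0,\Delta_k],$$
where each $\Delta_k>0$. Put $\Delta^2=\sum_k\Delta_k^2$.

A policy chooses $x_t$ after seeing $\omega_1,\dots,\omega_t$, possibly at random. For a target $U\in\mathbb R^K$, the debt and the average debt are
$$\alpha(t)=U-h(x_t,\omega_t),\qquad w(t+1)=\frac1t\sum_{s=1}^t\alpha(s).$$

Let $A(\omega)=\{U-h(x,\omega):x\in\mathcal X(\omega)\}$. A *rule* is a measurable map $a$ with $a(\omega)\in\operatorname{conv}A(\omega)$. The means of all rules form a compact convex set (Aumann 1965). Let $a^*$ be a rule whose mean $w^*$ minimizes $\|w^+\|^2$ over this set, and put $\lambda^*=(w^*)^+$. The gradient of $\|w^+\|^2$ is $2w^+$, so first-order optimality gives
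$$\lambda^*\cdot a^*(\omega)=\min_{a\in A(\omega)}\lambda^*\cdot a\quad\text{almost surely.}\tag{1}$$

The *cumulative regret* is
$$R_T=T\left(\mathbf E\|w^+(T+1)\|^2-\|\lambda^*\|^2\right).$$
Thus the error is $R_T/T$, and the guarantee of Lyu et al. reads $R_T\le\Delta^2(1+\log T)$. Allowing the benchmark rule to randomize only strengthens our upper bounds. In our lower bounds the optimal rules are deterministic.

Call a vector *mixed* if it has both a positive and a negative entry. Let $\mathcal D=-\mathcal D$ be a set of mixed unit vectors. An instance has **trade-off directions in $\mathcal D$** if, almost surely, every mixed difference $u=h(x,\omega)-h(x',\omega)$ satisfies $u/\|u\|\in\mathcal D$. Every instance has this property when $\mathcal D$ contains all mixed unit vectors.

Let $\overline{\mathcal D}$ consist of $\mathcal D$ and the $K$ coordinate unit vectors. For finite $\mathcal D$, define
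$$\chi(\mathcal D)=\max\left\{\frac1{|\det(u_1,\dots,u_K)|}:\ u_1,\dots,u_K\in\overline{\mathcal D}\text{ linearly independent}\right\}.$$

## 4. A Horizon-Free Guarantee for the Adaptive Matching Policy

We first recall the policy.

> **AM Policy (Lyu et al. 2019).** In period $t$, observe $\omega_t$ and choose $x_t\in\mathcal X(\omega_t)$ to maximize $w^+(t)\cdot h(x,\omega_t)$. Ties may be broken in any non-anticipative way.

There is no average debt before the first period. We set $w(1)=U$, the debt of the zero outcome. Some such convention is needed, because the cost of an arbitrary first matching can grow with the distance to the target.

Dividing $U$ and $h$ by $\Delta$ changes neither the policy nor $\mathcal D$, and it divides $R_T$ by $\Delta^2$. **In Lemmas 1 and 2 and in the proof of Theorem 1 we take $\Delta=1$.** Define
$$\lambda_t=w^+(t+1),\qquad e_t=\lambda_t-\lambda^*,\qquad \varepsilon_t=a^*(\omega_t)-w^*,\qquad \Xi_t=\sum_{i=1}^t\varepsilon_i,$$
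$$Z_t=t\left(\|\lambda_t\|^2-\|\lambda^*\|^2\right)-2\lambda^*\cdot\Xi_t,\qquad y_t=te_t-\Xi_t.$$
The $\varepsilon_t$ are i.i.d. with mean zero and lie in a set of diameter at most one. In particular, $\mathbf EZ_t=R_t$. Expanding the square and using $v^+=v+v^-$, we obtain
$$Z_t=t\|e_t\|^2+2\lambda^*\cdot y_t,\tag{2}$$
$$y_t=\sum_{i=1}^t\big(\alpha(i)-a^*(\omega_i)\big)+t\big(w^-(t+1)-(w^*)^-\big).\tag{3}$$

**Lemma 1.** *Under the AM policy, almost surely for all $t\ge1$,*
$$t\|e_t\|^2\le Z_t\le Z_{t-1}-\|e_{t-1}\|^2+2e_{t-1}\cdot\varepsilon_t+\frac1t.\tag{4}$$
*Consequently $R_t\ge0$, $R_1\le1$, and*
$$R_t\le R_s+\log(t/s)\qquad(1\le s\le t).\tag{5}$$

*Proof.* By (1), (3) and $\lambda^*\cdot(w^*)^-=0$, we have $\lambda^*\cdot y_t\ge0$. The first inequality in (4) then follows from (2).

The gradient of $\|w^+\|^2$ is 2-Lipschitz, so
$$\|q^+\|^2\le\|p^+\|^2+2p^+\cdot(q-p)+\|q-p\|^2 .$$
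Take $p=w(t)$ and $q=w(t+1)=p+(\alpha(t)-p)/t$. Both $p$ and $\alpha(t)$ lie in the box $U-\prod_k[0,\Delta_k]$, which has diameter one. Hence
$$t\|\lambda_t\|^2\le(t-2)\|\lambda_{t-1}\|^2+2\lambda_{t-1}\cdot\alpha(t)+\frac1t.$$
The choice made by the policy, together with $w^*\le\lambda^*$, gives
$$\lambda_{t-1}\cdot\alpha(t)\le\lambda_{t-1}\cdot a^*(\omega_t)\le\lambda_{t-1}\cdot(\lambda^*+\varepsilon_t).$$
Substitution yields the second inequality in (4). Finally, $Z_0=0$ and $\varepsilon_t$ is independent of $e_{t-1}$. Taking expectations and summing proves the remaining statements. ■

For $r>0$, call a subspace $S\subseteq\mathbb R^K$ **$r$-adequate** if it contains every $u\in\overline{\mathcal D}$ with $|\lambda^*\cdot u|<r$. Such a subspace contains all trade-offs that are nearly tied under the optimal weights. Let $P_S$ denote orthogonal projection onto $S$.

The next lemma is the main step. It shows that regret barely grows between times $r^{-2}$ and $\|P_S\lambda^*\|^{-2}$, however far apart these are. Two geometric facts used below are deferred to Claims 1 and 2 at the end of the section.

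**Lemma 2.** *Let $S$ be $r$-adequate, let $b=P_S\lambda^*$, and let $s$ be a positive integer with $sr^2\ge1$. Under the AM policy, every $t\ge s$ with $(t-1)\|b\|^2\le1$ satisfies*
$$R_t\le R_s+\log(1+R_s)+8.$$

*Proof.* We first control the noise in (4). Put
$$\zeta=\sup_{n\ge s}\ \sum_{i=s+1}^n\left(2e_{i-1}\cdot\varepsilon_i-\|e_{i-1}\|^2\right)\ \ge0.$$
Given the past, $4e_{i-1}\cdot\varepsilon_i$ is centered and lies in an interval of length $4\|e_{i-1}\|$. By Hoeffding's lemma, the exponential of twice the displayed sum is a supermartingale in $n$. Ville's inequality gives $\mathbf P(\zeta>x)\le\exp(-2x)$, so $\mathbf E\zeta\le1/2$. By (4),
$$Z_n\le Z_s+\zeta+\log(n/s)\qquad\text{for all }n\ge s.\tag{6}$$

Now fix $t\ge s$ with $t\|b\|^2\le1$. If $\|e_t\|\ge r$, put $\sigma=t$. Otherwise let $\sigma$ be the smallest integer in $[s,t]$ such that $\|e_i\|<r$ for all $\sigma\le i\le t$. This need not be a stopping time, and we use it only in pathwise inequalities.

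If $\sigma>s$, then some $i\in\{\sigma-1,\sigma\}$ satisfies $i\ge s$ and $\|e_i\|\ge r$. By (4), (6) and $\log x\le x/2$,
$$\frac is\le ir^2\le Z_i\le Z_s+\zeta+\frac{i}{2s}.$$
Thus $\sigma/s\le1+2(Z_s+\zeta)$, which also holds when $\sigma=s$. Applying (6) at $n=\sigma$ and then Jensen's inequality, we get
$$\mathbf EZ_\sigma\le R_s+\tfrac12+\log(2+2R_s).\tag{7}$$

Next, $y_t-y_\sigma\in S$. This is trivial if $\sigma=t$, and otherwise it follows from (3) and Claim 1. Therefore $\lambda^*\cdot(y_t-y_\sigma)=b\cdot(y_t-y_\sigma)$, and (2) gives
$$\begin{aligned}
Z_t&=Z_\sigma+\left(t\|e_t\|^2+2t\,b\cdot e_t\right)-\left(\sigma\|e_\sigma\|^2+2\sigma\,b\cdot e_\sigma\right)-2b\cdot(\Xi_t-\Xi_\sigma)\\
&\le Z_\sigma+2t\|e_t\|^2+(t+\sigma)\|b\|^2+2\max_{0\le i\le t}|b\cdot(\Xi_t-\Xi_i)|.
\end{aligned}$$
Here $(t+\sigma)\|b\|^2\le2$. The variables $b\cdot\varepsilon_t,\dots,b\cdot\varepsilon_1$ are independent and centered, each with variance at most $\|b\|^2/4$. Doob's $L^2$ inequality, applied to their partial sums in this order, bounds the expected maximum by $\sqrt t\,\|b\|\le1$. Together with (7), this gives
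$$R_t\le Q+2t\,\mathbf E\|e_t\|^2,\qquad\text{where } Q=R_s+\log(2+2R_s)+\tfrac92.\tag{8}$$

Finally, (4) gives $R_{t+1}\le R_t-\mathbf E\|e_t\|^2+1/(t+1)$. There are two cases.

- If $t\,\mathbf E\|e_t\|^2\ge1$, then $R_{t+1}\le R_t$.
- Otherwise, (8) gives $R_{t+1}\le Q+5/2$.

Since $R_s\le Q$, induction shows that $R_t\le Q+5/2$ throughout the stated range. The lemma follows because $7+\log2<8$. ■

**Theorem 1.** *Consider the model of Section 3 under the AM policy, with any distribution $\Psi$, any target $U$ and any $T\ge1$.*

*(a) Without further assumptions,*
$$R_T\le\Delta^2\left[10+\log\left(1+T\|\lambda^*\|^2/\Delta^2\right)\right].$$

*(b) If the trade-off directions lie in a finite set $\mathcal D$, then*
$$\mathbf E\|w^+(T+1)\|^2-\|(w^*)^+\|^2\le\frac{\Delta^2\left(4\log\chi(\mathcal D)+2K\log K+30K\right)}{T}.$$

*Proof.* We use the convention $\lceil 0^{-2}\rceil=\infty$.

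(a) The space $\mathbb R^K$ is 1-adequate. Lemma 2 with $s=1$ gives
$$R_t\le1+\log2+8<10\qquad\text{for }1\le t\le\lceil\|\lambda^*\|^{-2}\rceil.\tag{9}$$
For later periods, apply (5).

(b) We build a chain of subspaces greedily. Let $S_0=\{0\}$ and $D_0=0$. For $j=1,\dots,K$, choose $u_j\in\overline{\mathcal D}\setminus S_{j-1}$ to minimize $|\lambda^*\cdot u_j|$, and put
$$S_j=\operatorname{span}(u_1,\dots,u_j),\quad r_j=|\lambda^*\cdot u_j|,\quad\theta_j=\operatorname{dist}(u_j,S_{j-1}),\quad D_j=\|P_{S_j}\lambda^*\|.$$
This is possible because $\overline{\mathcal D}$ is finite and spans $\mathbb R^K$. By the greedy choice, $S_{j-1}$ is $r_j$-adequate whenever $r_j>0$. Moreover $0<\theta_j\le1$, and
$$\prod_{j=1}^K\theta_j=|\det(u_1,\dots,u_K)|\ge\frac1{\chi(\mathcal D)}.\tag{10}$$

Let $T_j=\lceil D_j^{-2}\rceil$, so that $T_K\le\dots\le T_0=\infty$. Define
$$M_K=10,\qquad M_j'=M_j+\log(5/\theta_j^2),\qquad M_{j-1}=M_j'+\log(1+M_j')+8.$$
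We show by downward induction on $j$ that $R_t\le M_j$ for all positive integers $t\le T_j$. The case $j=K$ is (9).

Assume the statement for some $j\ge1$. If $D_j=0$, it already covers all $t$. Otherwise, Claim 2 gives
$$\rho:=\max\{r_j,D_{j-1}\}\ge\theta_jD_j/2>0.$$
Hence $s:=\lceil\rho^{-2}\rceil\le5T_j/\theta_j^2$, and (5) yields $R_t\le M_j'$ for all $t\le s$.

If $\rho=D_{j-1}$, then $s=T_{j-1}$ and the step is complete. Otherwise $\rho=r_j$, and we apply Lemma 2 with $S=S_{j-1}$ and $r=r_j$. It gives $R_t\le M_{j-1}$ for $s\le t\le T_{j-1}$. This completes the induction, so $R_T\le M_0$ for every $T$.

It remains to bound $M_0$. By (10) and $M_j'\le M_0$,
$$M_0\le10+2\log\chi(\mathcal D)+K(8+\log5)+K\log(1+M_0).$$
Concavity of the logarithm gives $K\log(1+M_0)\le(1+M_0)/2+K\log(2K)-K$. Therefore
$$M_0\le4\log\chi(\mathcal D)+2K\log K+21+2K(7+\log10).$$
For $K\ge2$, the last two terms sum to at most $30K$. ■

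Part (b) covers every distribution with finite support. For finite-precision data it takes an explicit form.

**Corollary 1.** *Suppose that objective $k$ always takes values in $\delta_k\mathbb Z$, where $0<\delta_k\le\Delta_k$. Let $B=\sum_k\log(\Delta/\delta_k)$. For every such distribution, every target and every $T\ge1$, the AM policy satisfies*
$$\mathbf E\|w^+(T+1)\|^2-\|(w^*)^+\|^2\le\frac{\Delta^2}{T}\min\{1+\log T,\ 8B+30K\}.$$
*The same bound holds for $\mathbf E\|w^+(T+1)-(w^*)^+\|^2$.*

*Proof.* Let $\mathcal D$ consist of the normalized mixed vectors of the lattice $\prod_k\delta_k\mathbb Z$ that have norm at most $\Delta$. The coordinate unit vectors are also normalizations of lattice vectors of norm at most $\Delta$. Any $K$ independent lattice vectors have determinant at least $\prod_k\delta_k$ in absolute value. Hence $\log\chi(\mathcal D)\le B$.

The AM–GM inequality gives $B\ge\sum_k\log(\Delta/\Delta_k)\ge\frac K2\log K$. Theorem 1(b) now yields the bound $8B+30K$. The bound $1+\log T$ and the last assertion follow from Lemma 1. ■

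Two remarks are in order. First, the policy uses no knowledge of $T$, $\mathcal D$ or the $\delta_k$. When the objectives are sums over matched pairs, the hypothesis of Corollary 1 holds as soon as the value of each pair lies on the grid. Second, we have not optimized the constants, and Corollary 1 improves on the earlier bound numerically only when $1+\log T>8B+30K$. Theorem 2 shows that, on the grids it covers, a crossover with $\log T$ of order $B$ is unavoidable.

We close the section with the two deferred claims.

**Claim 1.** *Let $S$ be $r$-adequate. Under the AM policy, almost surely:*

1. *$(w^*)^-\in S$;*
2. *if $\|e_t\|<r$, then $w^-(t+1)\in S$;*
3. *if $\|e_{t-1}\|<r$, then $\alpha(t)-a^*(\omega_t)\in S$.*

*Proof.* The space $S$ contains every vector supported on $I=\{k:\lambda_k^*<r\}$. If $w_k^*<0$, then $\lambda_k^*=0$, which proves the first statement. If $w_k(t+1)<0$, then $\lambda_k^*=|e_{t,k}|<r$, which proves the second.

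By (1), $a^*(\omega_t)$ is a convex combination of points $a\in A(\omega_t)$ that minimize $\lambda^*\cdot a$. It suffices to show that $u=\alpha(t)-a$ lies in $S$ for each such point. We have
$$\lambda^*\cdot u\ge0\ge\lambda_{t-1}\cdot u.$$

- If $u$ is mixed, then $0\le\lambda^*\cdot u\le-e_{t-1}\cdot u<r\|u\|$. Since $u/\|u\|\in\mathcal D$, we get $u\in S$.
- If $u\ge0$, then $\lambda_{t-1}$ vanishes on the support of $u$. Since $\|e_{t-1}\|<r$, this support lies in $I$.
- If $u\le0$, then $\lambda^*$ vanishes on the support of $u$, which again lies in $I$. ■

**Claim 2.** *Let $u$ be a unit vector at distance $\theta>0$ from a subspace $S$, and let $S'=S+\mathbb Ru$. Then every vector $\lambda$ satisfies*
$$\theta\|P_{S'}\lambda\|\le|\lambda\cdot u|+\|P_S\lambda\|.$$

*Proof.* Put $r=|\lambda\cdot u|$, $D=\|P_S\lambda\|$ and $n=(u-P_Su)/\theta$. Then $\theta|\lambda\cdot n|\le r+D\sqrt{1-\theta^2}$. Hence
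$$\theta^2\|P_{S'}\lambda\|^2=\theta^2D^2+\theta^2(\lambda\cdot n)^2\le\theta^2D^2+\left(r+D\sqrt{1-\theta^2}\right)^2\le(r+D)^2.\qquad\blacksquare$$

## 5. Limits on All Matching Policies

In this section a policy may know $T$, the target and the family from which $\Psi$ is chosen. Each scenario has one passenger and at most two drivers. Each pair carries its own outcome vector, and the empty matching has outcome zero.

We use the standard bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ and the following certificate.

**Claim 3.** *Suppose that a rule minimizes $\lambda\cdot a$ in every scenario, and that its mean $\bar w$ satisfies $\bar w^+=\lambda$. Then the rule is optimal, and every policy has*
$$R_T\ge2\sum_{t=1}^T\ell_t,\qquad\text{where }\ell_t=\mathbf E\left[\max_{x\in\mathcal X(\omega_t)}\lambda\cdot h(x,\omega_t)-\lambda\cdot h(x_t,\omega_t)\right]\ge0.$$

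*Proof.* Convexity gives $\|w^+\|^2\ge\|\lambda\|^2+2\lambda\cdot(w-\bar w)$ for every $w$. Apply this first to the mean of any other rule. Then apply it to $w(T+1)$ and take expectations. ■

### 5.1. The Dependence on Precision

**Theorem 2.** *Let $K\ge2$, let $m\ge\max\{K,16\}$ be an integer, and let every $\Delta_k=1$. There is a target such that, for every $T\ge2$ and every policy, some distribution with outcomes in $\{0,1/m,\dots,1\}^K$ gives*
$$R_T\ge\frac{\Delta^2}{12800}\min\left\{\log T,\ \frac{K\log m}{24}\right\}.$$
*Consequently, the minimax error on this grid is $\Theta(\Delta^2\min\{\log T,K\log m\}/T)$ with universal constants, and the AM policy attains it.*

*Proof.* About half of the objectives will store the digits of a finely spaced threshold. Let
$$J=\lceil K/2\rceil,\qquad L=\lfloor K/2\rfloor,\qquad q=\lfloor\sqrt m\rfloor+1,\qquad N=q^L\ge5.$$
Let $z=\sum_{i=1}^Lz_iq^{-i}$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$. Its base-$q$ digits satisfy $0\le z_i\le\sqrt m$. For $c\in\{0,1/N,\dots,1\}$, put
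$$G_i(c)=\mathbf E\left[(z_i/m)\mathbf 1\{z\ge c\}\right].$$

We write vectors in two blocks, of lengths $J$ and $L$. The distribution $\Psi_c$ is as follows.

- With probability $1/5$, draw $z$ and offer two drivers. The first has outcome $(1,\dots,1;0,\dots,0)$. The second has outcome $(0,\dots,0;z_1/m,\dots,z_L/m)$.
- With probability $4/5$, offer one driver with outcome $(\xi_0,\dots,\xi_0;\xi_1,\dots,\xi_L)$. The $\xi_i$ are independent Bernoulli variables, with mean $3/4-c/2$ for $i=0$ and mean $1/2-G_i(c)/4$ for $i\ge1$.

Set $U_k=3/5$ for $k\le J$, and $U_{J+i}=2/5+Jmq^{-i}/5$ for $i\le L$.

Consider the rule that always matches and, given two drivers, takes the first exactly when $z<c$. Since $\mathbf P(z<c)=c$, its mean debt is
$$\lambda=\tfrac15\left(c,\dots,c;\ Jmq^{-1},\dots,Jmq^{-L}\right)\ge0.$$
Under these weights the two drivers are worth $Jc/5$ and $Jz/5$. Hence Claim 3 applies. Write $\ell_t(c)$ for the loss under $\Psi_c$.

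All the Bernoulli means lie in $[1/4,3/4]$, and $|G_i(c)-G_i(c+g)|\le g/\sqrt m$ for grid points $c<c+g$. Since $L\le m$,
$$\mathrm{KL}(\Psi_c\,\|\,\Psi_{c+g})\le\frac{16}3\left(\frac{g^2}4+\frac{Lg^2}{16m}\right)\le2g^2.$$

Fix $t\le\min\{T,N^2/16\}$. Let $n$ be the largest even integer not exceeding $N/(2\sqrt t)$, and put $g=n/N$. Then
$$\frac1{4\sqrt t}\le g\le\frac1{2\sqrt t}.$$
By Pinsker's inequality, the histories before period $t$ under $\Psi_c$ and $\Psi_{c+g}$ are within total variation distance $1/2$.

Suppose that period $t$ offers two drivers, with $z=c+i/N$ and $0<i<n$. Under $\Psi_c$, any decision other than the second driver loses at least $Ji/(5N)$. Under $\Psi_{c+g}$, the second driver loses $J(n-i)/(5N)$. The probabilities of these two errors sum to at least $1/2$. Therefore
$$\ell_t(c)+\ell_t(c+g)\ge\sum_{i=1}^{n-1}\frac1{5N}\cdot\frac12\cdot\frac{J\min\{i,n-i\}}{5N}=\frac{Jg^2}{200}.$$

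There are $N-n+1\ge(N+1)/2$ such pairs $(c,c+g)$, and each grid point belongs to at most two of them. So the average of $\ell_t(c)$ over all $c$ is at least $Jg^2/800\ge J/(12800\,t)$. By Claim 3 and $2J\ge K=\Delta^2$, some $c$ has
$$R_T\ge\frac{\Delta^2}{12800}\log\min\{T,N^2/16\}.$$
Since $N\ge5$, we have $N^2/16\ge N^{1/4}$. Also $\log N\ge\frac L2\log m\ge\frac K6\log m$. This proves the lower bound.

For the matching upper bound, apply Corollary 1 with $B=K\log(m\sqrt K)\le\frac32K\log m$. ■

### 5.2. Finitely Many Directions Are Necessary

Fix the ranges $\Delta_k>0$. For a symmetric set $\mathcal D$ of mixed unit vectors, define
$$R_T^*(\mathcal D)=\sup_U\ \inf_{\text{policies}}\ \sup_\Psi R_T,$$
where the last supremum is over all instances with trade-off directions in $\mathcal D$.

**Theorem 3.** *If $\mathcal D$ is finite, then $\sup_TR_T^*(\mathcal D)<\infty$. If $\mathcal D$ is infinite, then $R_T^*(\mathcal D)\to\infty$ as $T\to\infty$.*

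*Proof.* The first statement follows from Theorem 1(b). For the second, rescale so that $\min_k\Delta_k=1$.

*Selecting the directions.* Take an infinite subset of $\mathcal D$ whose vectors share a sign pattern and an index $k$ of largest absolute entry. We seek two coordinates of opposite signs, the first bounded away from zero, whose ratio takes infinitely many values.

If $u_l/u_k$ takes infinitely many values for some $l$ of sign opposite to $k$, use the pair $(k,l)$. Otherwise, pass to an infinite subset on which all these ratios are constant, and fix one such $l$. Then $|u_l|$ is bounded away from zero. As the vectors are distinct, some ratio $u_i/u_l$ takes infinitely many values. Coordinate $i$ must have the sign opposite to $l$, and we use the pair $(l,i)$.

After relabeling and scaling, we obtain $\eta\in(0,1]$ and vectors $v^1,v^2,\ldots\in[-1,1]^K$ with directions in $\mathcal D$ such that
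$$v_1^j=\eta,\qquad v_2^j=-\eta c_j,$$
where the $c_j>0$ are distinct and bounded. Pass to a subsequence that converges from one side to a limit $\gamma_0$. Put $g_j=|c_j-\gamma_0|>0$ and $\gamma_j=2c_j-\gamma_0$. By thinning further, we may assume that $g_1\le1/28$, $g_{j+1}\le g_j/4$ and $\gamma_j\ge0$.

*The instances.* We define distributions $\Psi_j$ for $j\ge0$. Under each of them, scenario $i\ge1$ has probability $g_i$ and offers two drivers, with outcomes $(v^i)^+$ and $(v^i)^-$. With the remaining probability, which is at least $1/2$, there is one driver. The first two coordinates of that outcome are independent Bernoulli variables with mean vector $\mu^j$, and the other coordinates are zero.

Let rule $j$ always match and maximize the weighted outcome for $\lambda^j=(\gamma_j,1,0,\dots,0)$. In scenario $i$, the two drivers are worth $\eta\gamma_j$ and $\eta c_i$. Thus, for $j\ge1$, rules $j$ and $0$ differ exactly on the scenarios $i\ge j$. These have total probability at most $4g_j/3$.

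Set $\mu^0=(1/2,1/2)$, and set $U_k=0$ for $k>2$. Choose $U_1,U_2$ so that rule $0$ has mean debt $(\gamma_0,1)$ in the first two coordinates. For $j\ge1$, choose $\mu^j$ so that rule $j$ has mean debt $(\gamma_j,1)$ there. Each entry of $\mu^j$ differs from $1/2$ by at most $2(2g_j+4g_j/3)\le7g_j\le1/4$. Hence $\Psi_j$ is well defined, Claim 3 applies with $\lambda^j$, and
$$\mathrm{KL}(\Psi_j\,\|\,\Psi_0)\le400g_j^2.$$

*The regret.* Fix a policy and $j\ge1$. Let $p_{jt}$ be the probability under $\Psi_j$ that the policy follows rule $j$ in period $t$, given that scenario $j$ appears in that period. Let $p'_{jt}$ be the same probability under $\Psi_0$. Claim 3 gives
$$R_T(\Psi_j)\ge2\eta g_j^2\sum_{t=1}^T(1-p_{jt}),\qquad R_T(\Psi_0)\ge2\eta\sum_{j\ge1}g_j^2\sum_{t=1}^Tp'_{jt}.\tag{11}$$

Suppose that all these regrets are at most $M$, where $M\ge1$. Put
$$n_j=\left\lceil\frac{2M}{\eta g_j^2}\right\rceil\le\frac{3M}{\eta g_j^2}.$$
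If $n_j\le T$, the first inequality in (11) shows that at least $M/(\eta g_j^2)$ periods $t\le n_j$ have $p_{jt}\ge1/2$. For each such period, the data-processing inequality gives
$$\tfrac12\log(1/p'_{jt})-\log2\le400n_jg_j^2\le1200M/\eta.$$
Thus $p'_{jt}\ge\kappa:=\frac14\exp(-2400M/\eta)$.

Every $j$ with $n_j\le T$ therefore contributes at least $2M\kappa$ to the second bound in (11). For all large $T$, more than $1/(2\kappa)$ indices satisfy $n_j\le T$, which contradicts $R_T(\Psi_0)\le M$. The threshold on $T$ does not depend on the policy, and $M$ was arbitrary. ■

## 6. Conclusion

With i.i.d. scenarios and finite-precision data, the AM policy has error $O(1/T)$ uniformly over distributions and targets. The logarithm of the horizon is replaced by the length of the data. On a common grid with $m\ge\max\{K,16\}$, no policy improves the resulting worst-case bound by more than a universal factor. More generally, a uniform $O(1/T)$ rate is possible exactly when the permitted trade-off directions form a finite set.

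We have not determined the sharp constants, or the optimal dependence on $\mathcal D$ for finite sets that do not come from a grid. The case in which current matchings affect the future supply of drivers also remains outside this analysis.
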